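# Optimal and Nearly Optimal Evaluation Counts for H- and P-Matrix Complementarity Problems with Non-Lipschitzian Diagonal Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the complementarity problem for $F(x)=Mx+\phi(x)$, where $M$ is a given $n\times n$ matrix and $\phi$ is a continuous, nondecreasing diagonal function accessible only through its values. Alefeld and Chen proved linear convergence of a projection method for a regularized problem when $M$ is an H-matrix with positive diagonal. We treat the original problem and use no slope information. For H-matrices with positive diagonal, one evaluation of $\phi$ and one box-constrained linear complementarity problem suffice to halve a computable error bound. The factor $1/2$ per evaluation is optimal for every such matrix. For every P-matrix, a method with piecewise linear subproblems converges globally and R-linearly with factor at most $2^{-1/(2n)}$ per evaluation. For $n\ge9$ we construct P-matrices for which no method has a worst-case factor below $n^{-28/(n-8)}$. These results count evaluations of the whole vector $\phi(x)$, not arithmetic operations.

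**Key words** Complementarity problems, non-Lipschitzian functions, H-matrix, P-matrix, optimal convergence factor, error bounds.

**Mathematics Subject Classification** 90C33, 65G20, 65Y20

## 1 Introduction

Let $M$ be a real $n\times n$ matrix. We call $\phi:R^n_+\to R^n$ *admissible* if its $i$-th component is a continuous, nondecreasing function $\phi_i(x_i)$ of $x_i$ alone. Our subject is the problem

$$x\ge0,\qquad F(x):=Mx+\phi(x)\ge0,\qquad x^TF(x)=0, \tag{1.1}$$

which is equivalent to $H(x):=\min(x,F(x))=0$. If $M$ is a P-matrix and $\phi$ is admissible, then (1.1) has exactly one solution $x^*=x^*(\phi)$. See [1, Lemma 2.1] and [12, Proposition 3.5.10]. No modulus of continuity is assumed for $\phi$.

**Example 1.1** [1, 3]. The reaction-diffusion problem $-\triangle u+\lambda u^p=0$, $u\ge0$, with $u=1$ on the boundary, $\lambda>0$ and $0<p<1$, may have a region in which $u$ vanishes. On the unit square, five-point differences give (1.1) with an M-matrix $M$ and
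$$\phi_i(t)=\lambda t^p-(Me)_i,\qquad e=(1,\dots,1)^T.$$
The slopes of $\phi_i$ are unbounded near $t=0$.

Alefeld and Chen [1] avoid this singularity by passing to the equation $H(x)=\epsilon e$ with $\epsilon>0$. Their main result [1, Theorem 4.1] concerns H-matrices with positive diagonal. It states that a projection method of Jacobi or SOR type, with relaxation parameter $0<\omega\le1$, converges globally and linearly to the regularized solution. The method and its rate estimate use enclosures of the slopes of $\phi$, which may blow up as $\epsilon\downarrow0$. Enclosures of $x^*$ for the same matrices are given in [2].

Several other approaches dispense with Lipschitz continuity of $\phi$. Nonlinear Jacobi and Gauss-Seidel iterations [18] solve scalar nonlinear equations at every step, and their convergence factors depend on $M$ and can be arbitrarily close to one. For strongly convex functions with locally $\alpha$-Hölder gradient, Chen, Kelley and Wang [7] reach accuracy $\delta$ in $O(\delta^{2\alpha-2}\log(1/\delta))$ gradient steps; see also [8]. Bounds logarithmic in $1/\delta$ are known in separable convex programming [9, 14, 15]. The closest in spirit to ours is due to Dong et al. [11], who minimize a sum of Lipschitz convex functions of total dimension $m$ with $O(m\log(m/\delta))$ subgradient evaluations of individual terms. These optimization results rely on a convex objective, whereas $F$ is not a gradient when $M$ is nonsymmetric. For general contractions of the unit cube in the maximum norm, Chen, Li and Yannakakis [6] obtain residual $\delta$ with $O(n^2\log(1/\delta))$ evaluations.

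We ask how fast any method can converge. A *$k$-step method* for $M$ evaluates $\phi$ at $k$ points of $R^n_+$, each chosen from the values seen before, and then returns a vector $x^k$. Put

$$E_k(M)=\inf_{k\text{-step methods}}\ \sup_{\substack{\phi\text{ admissible}\\ \|\phi(0)\|_\infty\le1}}\|x^k-x^*(\phi)\|_\infty,\qquad \gamma(M)=\limsup_{k\to\infty}E_k(M)^{1/k}.$$

Thus $\gamma(M)$ is the best worst-case convergence factor per evaluation. We prove

$$\gamma(M)=\tfrac12\qquad\text{for every H-matrix with positive diagonal}, \tag{1.2}$$

$$\tfrac12\le\gamma(M)\le2^{-1/(2n)}\qquad\text{for every P-matrix}, \tag{1.3}$$

$$\gamma(M)\ge n^{-28/(n-8)}\qquad\text{for some P-matrix of each order }n\ge9. \tag{1.4}$$

For the matrices of [1], one evaluation per binary digit is therefore asymptotically necessary and sufficient, as in scalar bisection. For the worst P-matrices, the number of evaluations per binary digit lies between $(n-8)/(28\log_2n)$ and $2n$.

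Section 2 contains the error bounds on which both methods rest. Section 3 presents the projection method for H-matrices, including versions with finitely many Jacobi or SOR sweeps per evaluation. Section 4 treats P-matrices, and Section 5 proves the lower bounds.

We use the following notation. A P-matrix has positive principal minors. The comparison matrix $\tilde M$ has diagonal entries $|m_{ii}|$ and off-diagonal entries $-|m_{ij}|$, and $M$ is an H-matrix if $\tilde M^{-1}$ exists and is nonnegative. We write $\|\cdot\|$ for the maximum norm and its operator norm, and $\|x\|_v=\max_i|x_i|/v_i$ for $v>0$. An interval vector is written $[a]=[\underline a,\overline a]$, and $\operatorname{mid}(\alpha,\beta,t)$ is the projection of $t$ onto $[\alpha,\beta]$.

## 2 Error bounds

First let $M$ be an H-matrix with positive diagonal. Fix $v>0$ with $\tilde Mv>0$, for instance $v=\tilde M^{-1}e$. If $z\ne0$ and $i$ is an index with $|z_i|=\|z\|_vv_i$, then

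$$\operatorname{sign}(z_i)(Mz)_i\ \ge\ m_{ii}|z_i|-\sum_{j\ne i}|m_{ij}||z_j|\ \ge\ \|z\|_v(\tilde Mv)_i>0. \tag{2.1}$$

The following weighted-norm counterpart of [1, Theorem 3.2] supplies an initial radius.

**Lemma 2.1** *Let $M$ be an H-matrix with positive diagonal and let $\phi$ be admissible. For every $x\ge0$,*
$$\|x-x^*\|_v\le\max_i\frac{|H_i(x)|}{\min(v_i,(\tilde Mv)_i)}.$$

**Proof:** Let $\delta=\|x-x^*\|_v>0$ be attained at $i$. If $x_i>x_i^*$, then $x_i\ge\delta v_i$, and (2.1) and monotonicity give $F_i(x)\ge F_i(x^*)+\delta(\tilde Mv)_i\ge\delta(\tilde Mv)_i$. If $x_i<x_i^*$, then $F_i(x^*)=0$, and in the same way $H_i(x)\le F_i(x)\le-\delta(\tilde Mv)_i$. In both cases $|H_i(x)|\ge\delta\min(v_i,(\tilde Mv)_i)$. ∎

Now we freeze $\phi$ at the centre of an enclosure and solve the resulting linear problem on a box of half the radius. This smaller box need not contain $x^*$.

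**Theorem 2.1** *Let $M$ be an H-matrix with positive diagonal and let $\phi$ be admissible. Suppose that $x\ge0$ and $\|x-x^*\|_v\le r$, and set*
$$[a]=[x-\tfrac r2v,\ x+\tfrac r2v]\cap R^n_+.$$
*If $y\in[a]$ satisfies, for every $i$,*
$$(My+\phi(x))_i\ge0\ \text{ if }y_i<\overline a_i,\qquad (My+\phi(x))_i\le0\ \text{ if }y_i>\underline a_i, \tag{2.2}$$
*then $\|y-x^*\|_v\le r/2$.*

**Proof:** Suppose that $\delta=\|y-x^*\|_v>r/2$, and let the norm be attained at $i$.

Assume first that $x_i^*=y_i+\delta v_i$. From $y_i\ge x_i-rv_i/2$ we get $x_i^*>x_i\ge0$. Hence $F_i(x^*)=0$ and $\phi_i(x_i^*)\ge\phi_i(x_i)$. From $x_i^*\le x_i+rv_i$ we get $y_i<\overline a_i$. So (2.2) yields
$$(M(x^*-y))_i\le-\phi_i(x_i^*)+\phi_i(x_i)\le0,$$
which contradicts (2.1).

Assume next that $x_i^*=y_i-\delta v_i$. From $y_i\le x_i+rv_i/2$ we get $x_i^*<x_i$. From $x_i^*\ge\max(0,x_i-rv_i)$ we get $y_i>\underline a_i$. By (2.2) and $F_i(x^*)\ge0$,
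$$(M(y-x^*))_i\le-\phi_i(x_i)+\phi_i(x_i^*)\le0,$$
which again contradicts (2.1). ∎

We turn to P-matrices. By [10, Theorem 3.3.4], $M$ is a P-matrix if and only if every $z\ne0$ has an index $i$ with $z_i(Mz)_i>0$. For such a matrix define
$$c(M)=\min_{\|z\|=1}\max_iz_i(Mz)_i>0,\qquad\kappa=\|M\|/c(M).$$

**Theorem 2.2** *Let $M$ be a P-matrix, let $f$ and $g$ be admissible, and put $x=x^*(f)$, $y=x^*(g)$.*

*(i) We have $\|x\|\le\|f(0)\|/c(M)$.*

*(ii) If $x\ne y$, there is an index $i$ such that $|x_i-y_i|\ge\|x-y\|/\kappa$ and $f_i(t)\ne g_i(t)$ for all $t$ in the closed interval with endpoints $x_i,y_i$.*

**Proof:** (i) Let $x\ne0$ and choose $i$ with $x_i(Mx)_i\ge c(M)\|x\|^2$. Complementarity gives
$$x_i(Mx)_i=-x_if_i(x_i)\le-x_if_i(0)\le\|x\|\,\|f(0)\|.$$

(ii) Put $z=x-y$ and choose $i$ with $z_i(Mz)_i\ge c(M)\|z\|^2$. Since $|(Mz)_i|\le\|M\|\|z\|$, we have $|z_i|\ge\|z\|/\kappa$. By symmetry we may assume $z_i>0$. Then $(Mz)_i>0$ and $x_i>0$, so
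$$f_i(x_i)=-(Mx)_i<-(My)_i\le g_i(y_i).$$
For $y_i\le t\le x_i$ it follows that $f_i(t)\le f_i(x_i)<g_i(y_i)\le g_i(t)$. ∎

## 3 Projection methods

In this section $M$ is an H-matrix with positive diagonal and $v$ is as in Section 2. Then
$$\rho:=\max_i\frac{1}{m_{ii}v_i}\sum_{j\ne i}|m_{ij}|v_j<1.$$
For $0<\omega<2/(1+\rho)$, the number $\theta:=|1-\omega|+\omega\rho$ is less than one. We set $\theta^\infty=0$.

**Projection Method**

**Initial Step** Choose $x^0\ge0$, $\omega\in(0,2/(1+\rho))$ and $s\in\{1,2,\dots\}\cup\{\infty\}$. Take $r_0\ge\|x^0-x^*\|_v$, for example from Lemma 2.1.

**Iteration** For $k=0,1,2,\dots$

**Step 1** Evaluate $\phi(x^k)$ and set $[a^k]=[x^k-\frac{r_k}2v,\ x^k+\frac{r_k}2v]\cap R^n_+$.

**Step 2** Starting from $y=x^k$, perform $s$ sweeps of the updates
$$y_i\leftarrow T_i(y):=\operatorname{mid}\Big(\underline a_i^k,\ \overline a_i^k,\ y_i-\frac{\omega}{m_{ii}}\big(My+\phi(x^k)\big)_i\Big),\qquad i=1,\dots,n,$$
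either simultaneously (Jacobi) or successively (SOR). If $s=\infty$, let $y$ instead be the solution of (2.2) for $x=x^k$, $[a]=[a^k]$.

**Step 3** Set $x^{k+1}=y$ and $r_{k+1}=\frac12(1+\theta^s)r_k$.

**Theorem 3.1** *Let $M$ be an H-matrix with positive diagonal and let $\phi$ be admissible. For every $x^0\ge0$ and $k\ge1$, the projection method computes $x^k$ from $k$ evaluations of $\phi$, and*
$$\|x^k-x^*\|_v\le r_k=\Big(\frac{1+\theta^s}{2}\Big)^kr_0.$$
*In particular, $s=\infty$ gives $|x^k-x^*|\le2^{-k}r_0v$, and $\gamma(M)\le1/2$.*

**Proof:** Lemma 2.1 uses only $\phi(x^0)$, which Step 1 needs anyway. This gives the count of evaluations.

Assume $\|x^k-x^*\|_v\le r_k$. Projection onto an interval is nonexpansive, so
$$|T_i(y)-T_i(y')|\le\theta v_i\|y-y'\|_v. \tag{3.1}$$
Hence $T$ has a unique fixed point $\hat y$ in $[a^k]$. The equation $\hat y=T(\hat y)$ is equivalent to (2.2), and Theorem 2.1 gives $\|\hat y-x^*\|_v\le r_k/2$.

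By (3.1), a simultaneous sweep multiplies $\|y-\hat y\|_v$ by at most $\theta$. The same holds for a successive sweep, since no single update increases this norm and every component is updated once. Moreover, $\|x^k-\hat y\|_v\le r_k/2$ because $\hat y\in[a^k]$. Therefore
$$\|x^{k+1}-x^*\|_v\le\theta^sr_k/2+r_k/2=r_{k+1}.$$

Finally, for $x^0=0$ and $\|\phi(0)\|\le1$, Lemma 2.1 bounds $r_0$ in terms of $M$ and $v$ alone. Thus $\gamma(M)\le1/2$. ∎

**Remark 3.1** With $s=1$, an iteration costs one evaluation and one sweep. It converges to the solution of (1.1) itself, with the factor $(1+\theta)/2$ for all admissible $\phi$. Exact subproblem solutions are not needed to match bisection up to a constant: if $k$ iterations are planned and $\theta^s\le1/k$, then $r_k\le3\cdot2^{-k}r_0$.

**Example 3.1** In Example 1.1, let $v$ consist of the values of $1+z_1(1-z_1)/2$ at the interior grid points $(z_1,z_2)$. Then $Mv\ge e$ and $e\le v\le\frac98e$. Also $x^*\le e$, since a largest component $x_i^*>1$ would give $(M(x^*-e))_i\ge0$ and thus $F_i(x^*)>0$. We may therefore take $x^0=e/2$ and $r_0=1/2$. With $s=\infty$,
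$$\|x^k-x^*\|\le\tfrac9{16}\,2^{-k}.$$
In exact arithmetic, forty evaluations of $\phi$ give an error below $10^{-12}$ for every mesh size, every $\lambda>0$ and every $p\in(0,1)$. The cost of the linear subproblems does depend on the mesh.

## 4 Interpolation method

Inequality (2.1) is not available for a general P-matrix, so we keep all values of $\phi$ computed so far. Refining piecewise linear models is a classical device in separable convex programming [4, 15, 16]. Here progress cannot be measured by an objective function, and we count cells instead. The counting adapts an idea from decision tree complexity [5]: checking one candidate reveals part of the certificate of every competing candidate.

A finite set of nodes $N_i\subset[0,\infty)$ containing $0$ divides $[0,\infty)$ into *cells*. These are the intervals $[a,b)$ between consecutive nodes, and one unbounded interval $[a,\infty)$.

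**Interpolation Method**

**Initial Step** Set $N_i^0=\{0\}$ for all $i$ and evaluate $\phi(0)$.

**Iteration** For $k=0,1,2,\dots$

**Step 1** Let $\psi_i^k$ be the piecewise linear interpolant of $\phi_i$ on $N_i^k$, continued as a constant on the unbounded cell. Compute $y^k=x^*(\psi^k)$.

**Step 2** For each $i$, find the cell containing $y_i^k$. Put $t_i=(a+b)/2$ if this cell is $[a,b)$ with $b<\infty$, and $t_i=\max(1,2a)$ if it is $[a,\infty)$.

**Step 3** Evaluate $\phi(t)$ and set $N_i^{k+1}=N_i^k\cup\{t_i\}$.

Each $\psi^k$ is admissible, so $y^k$ is well defined for a P-matrix. It is obtained from $k+1$ evaluations. The method uses neither $c(M)$ nor an initial enclosure.

**Theorem 4.1** *Let $M$ be a P-matrix, let $\phi$ be admissible, and let $\nu\ge0$ be an integer with $\|\phi(0)\|<2^\nu c(M)$. For every integer $m\ge0$,*
$$\|y^k-x^*\|\le2\kappa\,2^{-m}\qquad\text{for all }k\ge2n(m+2\nu+1).$$
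*Hence $y^k\to x^*$ R-linearly, and $\gamma(M)\le2^{-1/(2n)}$.*

**Proof:** Fix $m$ and $k\ge2n(m+2\nu+1)$. Let $g$ be either $\phi$ or $\psi^k$, and put $x=x^*(g)$. Since $g(0)=\phi(0)$, Theorem 2.2(i) gives $0\le x_i<2^\nu$ for all $i$. Call $l\in\{0,\dots,k\}$ *bad for $g$* if $\|y^l-x\|>\kappa2^{-m}$.

Let $l$ be bad for $g$, and apply Theorem 2.2(ii) to $g$ and $\psi^l$. Because $N_i^l\subseteq N_i^k$, the functions $g_i$ and $\psi_i^l$ agree on $N_i^l$ for every $i$. We obtain an index $i$ such that $|x_i-y_i^l|>2^{-m}$ and the closed interval between $x_i$ and $y_i^l$ contains no node of $N_i^l$. So the cell of coordinate $i$ that is split in iteration $l$ contains $x_i$ and is longer than $2^{-m}$.

We count the cells with these two properties that can ever occur in coordinate $i$. The unbounded ones are among $[0,\infty)$ and $[2^j,\infty)$, $0\le j<\nu$. The bounded ones are dyadic subintervals of $[0,2^\nu)$, with at most one for each length $2^j$, $-m<j\le\nu$. This makes at most $m+2\nu+1$ cells. No cell is split twice, so at most $n(m+2\nu+1)$ indices are bad for $g$.

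There are $k+1>2n(m+2\nu+1)$ indices in all. Hence some $l$ is bad neither for $\phi$ nor for $\psi^k$, and
$$\|y^k-x^*\|\le\|y^k-y^l\|+\|y^l-x^*\|\le2\kappa2^{-m}.$$
For $\|\phi(0)\|\le1$, the integer $\nu$ can be chosen depending only on $M$. This gives the bound on $\gamma(M)$. ∎

**Remark 4.1** Theorem 2.2(ii) also gives the a posteriori bound $\|y^k-x^*\|\le\kappa h_k$, where $h_k$ is the largest length of the cells found in Step 2. The class of matrices in Theorem 4.1 is the largest for which (1.1) is always uniquely solvable. For any other matrix, existence or uniqueness fails for some constant $\phi$ [10, Theorem 3.3.7].

**Remark 4.2** Step 1 is a box-constrained linear complementarity problem with $n(k+1)$ unknowns, and hence a finite computation. For each cell $J$ of coordinate $i$, with left endpoint $a_J$ and length $|J|\le\infty$, introduce a real unknown $0\le\lambda_J\le|J|$. Put $y_i=\sum_J\lambda_J$. Require the affine expression $(My)_i+\psi_i^k(a_J+\lambda_J)$ to be nonnegative if $\lambda_J<|J|$ and nonpositive if $\lambda_J>0$.

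The choice $\lambda_J=\operatorname{mid}(0,|J|,y_i^k-a_J)$ meets these conditions. Conversely, with $\mu=-(My)_i$, they place $y_i$ between the lengths of the intervals $\{t\ge0:\psi_i^k(t)<\mu\}$ and $\{t\ge0:\psi_i^k(t)\le\mu\}$. Thus $\psi_i^k(y_i)\ge\mu$, with equality if $y_i>0$, and so $y=y^k$. We make no claim that this subproblem is solvable in polynomial time.

## 5 Lower bounds

Both lower bounds come from the mean error over a finite family of functions. By averaging, they also hold for the worst-case expected error of randomized methods. We regard a method as defined for all sequences of answers, extending it arbitrarily where necessary.

Replacing $\phi(x)$ by $\phi(\beta x)/\beta$ divides both $\phi(0)$ and $x^*$ by $\beta>0$. So if $\|\phi(0)\|\le\beta$ throughout a family on which every $k$-step method has mean error at least $\delta$, then $E_k(M)\ge\delta/\beta$.

The first bound is the usual argument for the optimality of bisection.

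**Theorem 5.1** *Every P-matrix satisfies $E_k(M)\ge2^{-k-5}/\|M\|$. In particular, $\gamma(M)\ge1/2$.*

**Proof:** Let $K=2^{k+2}$ and $I_j=[\frac{2j-1}{2K},\frac jK]$ for $j=1,\dots,K$. In the $j$-th problem, let $\phi_1$ equal $-m_{11}$ to the left of $I_j$, equal $0$ to the right of $I_j$, and be linear in between. Let $\phi_i\equiv\|M\|$ for $i\ge2$. Then $\|\phi(0)\|\le\|M\|$, and the solution is $(t,0,\dots,0)^T$ with $t\in I_j$.

Run a $k$-step method on all sequences of answers from $\{-m_{11},0\}$ for $\phi_1$. This produces fewer than $2^{k+1}=K/2$ evaluation points and outputs together. The first component of each is at distance less than $1/(4K)$ from at most one $I_j$. For at least half of the indices $j$, all these components are therefore at distance at least $1/(4K)$ from $I_j$. For such $j$, the actual run is one of those listed, and its error is at least $1/(4K)$. The mean error is at least $1/(8K)$. ∎

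An H-matrix with positive diagonal is a P-matrix by (2.1). So Theorems 3.1, 4.1 and 5.1 prove (1.2) and (1.3). The rest of this section proves (1.4).

**Theorem 5.2** *For every $n\ge9$ there is a P-matrix $M$ of order $n$ with*
$$\liminf_{k\to\infty}E_k(M)^{1/k}\ge n^{-28/(n-8)}.$$
*This remains true if $\phi$ is restricted to piecewise linear admissible functions with Lipschitz constant at most $12n^6$.*

We hide in $\phi$ a chain of pointers that must be followed one at a time, as in the pointer chasing problem of communication complexity [17]. Each pointer is carried with both signs so that all functions are monotone, in the manner of double-rail logic [13]. The last pointer determines small intervals in which the whole construction is repeated.

Assume for now that $n=4L+1$ with $L\ge2$, and put
$$K=n^2,\qquad w=\frac1{3K^3},\qquad\eta=\frac w4.$$
Index the coordinates by $0$ and by the triples $(i,\sigma,\tau)$ with $1\le i\le L$ and $\sigma,\tau\in\{1,-1\}$. The four triples with first entry $i$ form *layer $i$*. Define $A$ by

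$$\begin{aligned}
(Ay)_{(1,\sigma,\tau)}&=-y_0,\\
(Ay)_{(i+1,\sigma,\tau)}&=\tfrac12\big(y_{(i,1,\sigma)}+y_{(i,-1,\sigma)}\big),\qquad1\le i<L,\\
(Ay)_0&=\tfrac12\big(y_{(L,1,-1)}+y_{(L,-1,-1)}\big).
\end{aligned}$$

**Lemma 5.1** *The matrix $M:=(\eta I-A)^{-1}$ exists and is a P-matrix.*

**Proof:** Suppose that $y_j((\eta I-A)y)_j\le0$ for all $j$. Then $\eta y_j^2\le y_j(Ay)_j$, so every nonzero $y_j$ has the same sign as $(Ay)_j$. We may assume $y_0\ge0$. Passing through the layers in order gives $y_j\le0$ for all $j\ne0$, and then $y_0\le0$. Thus $y_0=0$, and a second pass gives $y=0$. By the sign criterion of Section 2, $\eta I-A$ is a P-matrix. That criterion is invariant under inversion. ∎

Let $\mathcal G$ be the set of diagonal functions $g:R^n\to R^n$ whose components are nondecreasing, piecewise linear and Lipschitz with constant $2/w$, and equal $-1$ on $(-\infty,-1]$ and $1$ on $[1,\infty)$. One member is $\iota$, given by $\iota_j(t)=\operatorname{mid}(-1,1,t)$.

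For $g\in\mathcal G$, the map $t\mapsto t-\eta g_j(t)$ is a bijection of $R$ with slopes in $[\frac12,1]$. Hence
$$\hat g_j\big(t-\eta g_j(t)\big)=g_j(t) \tag{5.1}$$
defines a nondecreasing, piecewise linear function $\hat g_j$ with Lipschitz constant $4/w=12n^6$. If $t=Ag(t)$, then $\|t\|\le1$ because $\|A\|=1$. In that case $x=t-\eta g(t)=-(\eta I-A)g(t)$ satisfies
$$Mx+\hat g(x)=0,\qquad\|x\|<2. \tag{5.2}$$

A *key* is a vector $\pi=(p_1,\dots,p_L)\in\{0,\dots,K-1\}^L$. Put $p_0=0$, and let $S_i(p)=p_i$ if $p=p_{i-1}$ and $S_i(p)=0$ otherwise. The *labels* of a coordinate $j=(i,\sigma,\tau)$ are all pairs $(p,q)\in\{0,\dots,K-1\}^2$, and we set
$$a_j(p,q)=\sigma pK+q,\qquad b_j(p,q)=\sigma pK^2+\tau S_i(p)K+q.$$
The labels of coordinate $0$ are the pairs $(q,q)$, with
$$a_0(q,q)=-qK+q,\qquad b_0(q,q)=-q.$$
The *distinguished label* is $(p_{i-1},p_L)$ in layer $i$ and $(p_L,p_L)$ in coordinate $0$. Let $a^*$ and $b^*$ be the vectors of the values of $a_j$ and $b_j$ at the distinguished labels.

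The *window* of a label is the interval $[w(3a_j-1),w(3a_j+1)]$. For $g\in\mathcal G$ we define $f=\pi*g$ on the windows by
$$f_j\big(w(3a_j+u)\big)=\begin{cases}w(3b_j+g_j(u))&\text{for the distinguished label},\\ w(3b_j+u)&\text{for the other labels},\end{cases}\qquad|u|\le1.$$
We put $f_j=-1$ on $(-\infty,-1]$ and $f_j=1$ on $[1,\infty)$, and interpolate linearly across the remaining gaps.

**Lemma 5.2** *Let $g\in\mathcal G$, $f=\pi*g$ and $d(\pi)=3w(a^*-\eta b^*)$.*

*(i) The function $f$ is well defined and belongs to $\mathcal G$.*

*(ii) If $t=Ag(t)$, then $t'=w(3a^*+t)$ satisfies $t'=Af(t')$ and $t'-\eta f(t')=d(\pi)+w(t-\eta g(t))$.*

*(iii) For $|\xi|\le1-\eta$ we have $\hat f_j(d_j(\pi)+w\xi)=w(3b_j^*+\hat g_j(\xi))$. At all other arguments, $\hat f_j$ does not depend on $g$.*

**Proof:** (i) For $j\ne0$, both $a_j$ and $b_j$ increase strictly with the lexicographic order of $(\sigma p,q)$. For $b_j$ this uses $K^2-(K-1)K-(K-1)=1$. For $j=0$, both decrease strictly with $q$. All these values are integers of modulus at most $K^3-1$. Hence the windows are disjoint subintervals of $(-1,1)$, and so are their images, in the same order. Every gap has length at least $w$, and $f_j$ increases by at most $2$ across it. On the windows, $f_j$ has slope $1$ or the slopes of $g_j$.

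(ii) We have
$$a^*_{(i,\sigma,\tau)}=\sigma p_{i-1}K+p_L,\qquad b^*_{(i,\sigma,\tau)}=\sigma p_{i-1}K^2+\tau p_iK+p_L,$$
together with $a_0^*=-p_LK+p_L$ and $b_0^*=-p_L$. The terms with $K^2$ cancel in the averages defining $A$, and $p_0=0$. Thus $Ab^*=a^*$. Since $\|t\|\le1$, we have $f(t')=w(3b^*+g(t))$. Both identities follow.

(iii) As $u$ runs through $[-1,1]$, the number $\xi=u-\eta g_j(u)$ runs through $[-1+\eta,1-\eta]$. The formula is then (5.1) for $f_j$ on the distinguished window. Outside that window, $f_j$ does not depend on $g$, since $g_j(\pm1)=\pm1$. ∎

**Lemma 5.3** *Fix a deterministic rule that chooses $L-1$ evaluation points in $R^n$ adaptively. For at least half of all keys $\pi$, the values of $\widehat{\pi*g}$ obtained by this rule are the same for all $g\in\mathcal G$.*

**Proof:** Let $f^\pi=\pi*\iota$, and let $f^\circ$ be this function for the zero key. For $j$ in layer $i$, the function $f_j^\pi$ depends only on $p_{i-1}$ and $p_i$. Also $f_0^\pi=f_0^\circ$.

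For $j\ne0$, let $U_j(p)$ be the union of the windows of coordinate $j$ with first label $p$ and of the gaps adjacent to them. A real number belongs to $U_j(p)$ for at most two values of $p$. The construction gives:

(a) for $j$ in layer $i$, we have $f_j^\pi=f_j^\circ$ outside $U_j(p_{i-1})$;

(b) for all $j$ and $g$, we have $(\pi*g)_j=f_j^\pi$ outside the windows with second label $p_L$.

Draw $\pi$ uniformly at random and simulate the rule as follows. In evaluation $l$, use $h=f_j^\pi$ for the coordinates $j$ in layers $1,\dots,l$, and $h=f_j^\circ$ for all other coordinates. Given the argument $\xi$ in coordinate $j$, find $t$ with $t-\eta h(t)=\xi$, record $t$, and return $h(t)$. By induction, the $l$-th evaluation point depends only on $p_1,\dots,p_{l-1}$, and the $l$-th answer depends only on $p_1,\dots,p_l$.

Let $1\le i\le L-1$. The $4i$ numbers recorded in layer $i+1$ during evaluations $1,\dots,i$ depend only on $p_1,\dots,p_{i-1}$. The probability that one of them lies in the set $U_j(p_i)$ of its coordinate is therefore at most $8i/K$. Likewise, none of the $n(L-1)$ recorded numbers depends on $p_L$. The probability that one of them lies in a window of its coordinate with second label $p_L$ is at most $n(L-1)/K$. The sum of these bounds is
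$$\frac{(4L+n)(L-1)}{n^2}<\frac12.$$

Suppose that none of these events occurs. By (a) and (b), for every $g$, the function $(\pi*g)_j$ agrees at each recorded number with the function $h$ used there. By (5.1) and induction on $l$, the run on $\widehat{\pi*g}$ coincides with the simulated run, which does not involve $g$. ∎

**Proof of Theorem 5.2:** First let $n=4L+1$. For independent, uniformly distributed keys $\pi_1,\dots,\pi_{m+1}$, put
$$g=\pi_1*(\pi_2*\cdots*(\pi_{m+1}*\iota)\cdots),\qquad x(g)=\sum_{l=1}^{m+1}w^{l-1}d(\pi_l).$$
Since $0=A\iota(0)$, repeated use of Lemma 5.2(ii) shows that $x(g)$ satisfies (5.2). Let $\delta_m$ be the infimum of the mean error in approximating $x(g)$, over all deterministic rules with $m(L-1)$ evaluations of $\hat g$. We claim that
$$\delta_m\ge(w/2)^{m+1}=(6n^6)^{-(m+1)}. \tag{5.3}$$

For $m=0$, coordinate $0$ of $x(g)$ equals $-3w(K-1-\eta)p_L$. Different values of $p_L$ give numbers at least $2w$ apart. A fixed output thus has error at least $w$ for all but at most one value of $p_L$, and $\delta_0\ge w/2$.

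For $m\ge1$, fix a rule and write $g=\pi_1*g'$. Condition on a key $\pi_1$ for which the conclusion of Lemma 5.3 holds. The first $L-1$ answers are then fixed. By Lemma 5.2(iii), each later answer can be computed from one evaluation of $\widehat{g'}$. If the rule returns $z$, then $(z-d(\pi_1))/w$ approximates $x(g')$ with error $\|z-x(g)\|/w$, using $(m-1)(L-1)$ evaluations of $\widehat{g'}$. The conditional mean error of $z$ is therefore at least $w\delta_{m-1}$. At least half of the keys qualify, so $\delta_m\ge(w/2)\delta_{m-1}$. This proves (5.3).

Now let $\phi(x)=\hat g(x-2e)-2Me$. This function is admissible, and $\|\phi(0)\|\le\beta:=1+2\|M\|$. By (5.2), the positive vector $x(g)+2e$ is a zero of $F$, so it is the solution of (1.1). Consequently
$$E_k(M)\ge\beta^{-1}(6n^6)^{-\lceil k/(L-1)\rceil-1},\qquad\liminf_{k\to\infty}E_k(M)^{1/k}\ge(6n^6)^{-1/(L-1)}.$$
The rescaling by $\beta$ does not change the Lipschitz constant of $\phi$.

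For arbitrary $n\ge9$, take $L=\lfloor(n-1)/4\rfloor$. Append an identity block to the matrix of order $4L+1$, and zero components to $\phi$. The assertion follows from $6(4L+1)^6\le n^7$ and $L-1\ge(n-8)/4$. ∎

**Remark 5.1** Place coordinate $0$ last and replace column $0$ of $A$ by zero. Then $\eta I-A$ becomes triangular with positive diagonal, and so does its inverse, which is therefore an H-matrix. The matrix of Theorem 5.2 thus differs by rank one from a matrix with $\gamma=1/2$.

**Remark 5.2** In Theorem 5.2, all components of an evaluation point are chosen before any of the corresponding values is seen. The theorem does not cover methods that adapt after each scalar evaluation. We also leave open the factor of order $\log n$ between the evaluation counts given by (1.3) and (1.4).
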